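# Rate-optimal one-shot merging by random reshuffling for overparameterized Gaussian least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $M$ least squares models can be merged when each is trained on its own $n$ samples in dimension $p>n$. The features are Gaussian with an unknown covariance whose eigenvalues lie in $[1/\kappa,1]$, the signal has norm at most one, and the noise is standard Gaussian. The number $M$ is fixed while $n,p\to\infty$ with $p/n\to\gamma>1$. From each dataset we form a linear combination of the mean iterates in the first epoch of mini-batch gradient descent with random reshuffling. Averaging these vectors gives generalization error $O(M^{-\vartheta})$, for an explicit exponent $\vartheta(\gamma,\kappa)\in(0,1)$. Our main result is that no one-round method has a better worst-case rate, even if each dataset is summarized by an arbitrary message of $o(p^2)$ bits and the messages are combined arbitrarily. The restriction is sharp, since $O(p^2)$ bits suffice for the rate $1/M$. Without a lower bound on the eigenvalues, the optimal rate with $o(p^2)$ bits is $(\log M)^{-2}$, and random reshuffling attains it as well.

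## 1 Introduction

A common way to use several datasets is to train a model on each one and then merge the results, usually by averaging. For least squares with more samples than features, this loses little because each local solution is unbiased. The overparameterized case is different. Gradient descent cannot move in the null space of its data matrix, and the resulting bias survives any amount of averaging.

Lok, Sonthalia and Rebrova [LSR24] showed that the way mini-batches are sampled affects the *mean iterate*, which is the iterate averaged over the sampling. With replacement, the mean iterate is full-batch gradient descent. With random reshuffling, it is governed by a non-commutative polynomial $\mathbf Z$ in the mini-batch covariance matrices. They asked what this difference means for generalization.

We find that the difference is decisive for merging. No batch occurs twice in a monomial of $\mathbf Z$, so in expectation over the data the first epoch performs gradient descent on the population loss. Averaging over the batch orders then controls the variance. We prove that the resulting balance between bias and variance is, up to constants, the best that any subquadratic summary of a dataset allows.

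**Contributions.** All results are for Gaussian data with $p/n\to\gamma>1$. The number $M$ of datasets is fixed in this limit, and the constants in the rates do not depend on $M$.

- **The optimal rate of one-shot merging.** When the covariance has eigenvalues in $[1/\kappa,1]$, we determine the minimax generalization error of one-round protocols with $L$ bits per dataset, throughout the range $p\ll L\ll p^2$. It is of order $M^{-\vartheta(\gamma,\kappa)}$ for $1<\kappa<\infty$ and $(\log M)^{-2}$ for $\kappa=\infty$. It is attained by averaging weighted mean iterates of random reshuffling (Theorem 3.2).

- **A lower bound for arbitrary messages.** We show that a message of $o(p^2)$ bits can be replaced, at negligible cost in information, by $o(p)$ samples from the sender's posterior. Rotational symmetry then bounds the Fisher information in those samples. The resulting bound is the convex dual of the problem of choosing the weights (Theorem 3.6).

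- **The price of removing the bias.** For a single dataset and $1<\kappa<\infty$, we obtain the optimal trade-off, up to constants, between worst-case bias and worst-case variance over all estimators (Corollary 3.8).

### 1.1 Related works

**Sampling without replacement.** Most analyses of random reshuffling concern optimization error; see [MKR20] and, recently, [Liu26]. The mean iterate appears in the backward error analysis of [SDBD21], and [LSR24] computes it exactly for least squares. We use the model of [LSR24].

**One-shot averaging.** Averaging local minimizers is nearly as accurate as pooling the data when the local samples are large [ZDW13; RN16]. Its efficiency in the proportional regime is computed for least squares with $p<n$ in [DS21], and for ridge regression in [DS20]. In [BD26], the bias of overparameterized pretrained models is corrected by rescaling. These works analyze particular local estimators.

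**Communication lower bounds.** The standard statistical lower bounds for estimating a mean or a regression vector [ZDJW13; BGM+16; BHO20] reduce to the pooled rate once each machine can send order $p$ bits. The closest result to ours is that of Arjevani and Shamir [AS15]. They prove a one-round lower bound against a quadratic number of bits, for specially constructed quadratic objectives. Our datasets are instead i.i.d. samples from one regression model. To our knowledge, no separation from the pooled rate was known for dense regression in this setting with nearly quadratic communication.

**Unknown covariance.** Kong and Valiant [KV18] estimate the noise level by approximating $1/x$ with a polynomial and estimating its monomials without bias. Related scalar problems are studied in [VG18; CLM24]. Lu [Lu26] studies the minimax rate for one linear functional of a single dataset in our regime $p/n>1$. Our upper bound follows the strategy of [KV18], and the potential theory that produces $\vartheta$ is classical [Ran95]. The new part is the matching lower bound for all protocols.

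**Proof techniques.** Our use of the chain rule adapts the pinning argument of [Mon08; RT12]. The passage from Fisher information to risk is Efroimovich's entropic form of the van Trees inequality; see [ALPC19]. Fisher information was applied to communication constraints in [BHO20].

## 2 Model

A dataset $D=(\mathbf X,\mathbf y)$ consists of $n$ i.i.d. samples
$$y_i=\mathbf x_i^\top\boldsymbol\beta_*+\eta_i,\qquad \mathbf x_i\sim N(0,\Sigma),\qquad \eta_i\sim N(0,1),$$
with $\eta_i$ independent of $\mathbf x_i\in\mathbb R^p$. For $\kappa\in(1,\infty]$, the unknown parameters lie in
$$\Theta_\kappa:=\{(\Sigma,\boldsymbol\beta_*):\ \kappa^{-1}\mathbf I\preceq\Sigma\preceq\mathbf I,\ \|\boldsymbol\beta_*\|\le1\}.$$
The *generalization error* of an estimator is $R(\widehat{\boldsymbol\beta}):=\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_*\|_\Sigma^2$, where $\|\mathbf z\|^2_\Sigma=\mathbf z^\top\Sigma\mathbf z$ and the expectation includes the training data. Limits are taken as $n,p\to\infty$ with $p/n\to\gamma\in(1,\infty)$.

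**Random reshuffling.** Split the dataset into a fixed number $B$ of equal mini-batches $(\mathbf X_b,\mathbf y_b)$. We assume that $B$ divides $n$, since discarding fewer than $B$ samples does not affect the limits. Let $\mathbf W_b=\frac Bn\mathbf X_b^\top\mathbf X_b$ and $\mathbf u_b=\frac Bn\mathbf X_b^\top\mathbf y_b$. For a uniform permutation $\tau\in S_B$, the first epoch with step size $\alpha$ is
$$\boldsymbol\beta^{(0)}=0,\qquad \boldsymbol\beta^{(j)}=(\mathbf I-\alpha\mathbf W_{\tau(j)})\boldsymbol\beta^{(j-1)}+\alpha\mathbf u_{\tau(j)},\qquad j=1,\dots,B. \tag{2.1}$$
The *mean iterates* are $\bar{\boldsymbol\beta}^{(j)}:=\mathbb E_\tau\boldsymbol\beta^{(j)}$. For fixed $B$ they can be computed in $O(np)$ operations.

**One-round protocols.** There are $M$ machines holding independent datasets $D_1,\dots,D_M$ with the same parameters. Machine $i$ computes a message $T_i\in\{0,1\}^L$ from $D_i$. A server computes $\widehat{\boldsymbol\beta}$ from $T_1,\dots,T_M$. All maps are arbitrary measurable functions. They may differ between machines and may use shared randomness that is independent of the data.

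**Outline.** Section 3 defines the estimator and states the results. Appendix A analyzes the mean iterates, Appendix B proves the lower bound, and Appendix C evaluates the rates.

## 3 Analysis of one-shot merging with random reshuffling

Run (2.1) with $\alpha=1$. For a real polynomial $q(w)=\sum_jq_jw^j$ of degree less than $B$, define the *weighted mean iterate* and its *residual polynomial* by
$$\widehat{\boldsymbol\beta}_q:=\sum_jq_j\big(\bar{\boldsymbol\beta}^{(j+1)}-\bar{\boldsymbol\beta}^{(j)}\big),\qquad r_q(w):=1-(1-w)q(w).$$
The weights may have either sign. Let $\|q\|_\gamma^2:=\sum_j\gamma^{j+1}q_j^2$.

**Lemma 3.1.** *We have $\boldsymbol\beta_*-\mathbb E\widehat{\boldsymbol\beta}_q=r_q(\mathbf I-\Sigma)\boldsymbol\beta_*$. Moreover, with $Q_k:=\max_{j\ge k}|q_j|$,*
$$\limsup\ \sup_{\Theta_\infty}\mathbb E\|\widehat{\boldsymbol\beta}_q-\mathbb E\widehat{\boldsymbol\beta}_q\|_\Sigma^2\le8\sum_{s=1}^Be^{s^2/B}\gamma^sQ_{s-1}^2. \tag{3.1}$$
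*If $\deg q<N$ and $B\ge N^2$, the right side is at most $\frac{8e\gamma}{\gamma-1}\|q\|_\gamma^2$.*

The proof is in Appendix A.1. Set $\ell:=1-1/\kappa$. By the lemma, the bias depends on $r_q$ on the interval $[0,\ell]$, and the variance depends on $q$ on the circle $|w|=\sqrt\gamma$. The two compete because $r_q(1)=1$, and the point $1$ lies inside this circle exactly when the model is overparameterized.

### 3.1 Generalization error after merging

For $\kappa<\infty$, consider the slit disc
$$\mathcal D:=\{w\in\mathbb C:|w|<\sqrt\gamma\}\setminus[0,\ell].$$
Let $\vartheta=\vartheta(\gamma,\kappa)\in(0,1)$ be the harmonic measure of the circle in $\mathcal D$, seen from $1$. This is the probability that planar Brownian motion started at $1$ reaches the circle before the slit. An explicit formula is given in (C.1); for example, $\vartheta(4,2)\approx0.66$. Define
$$\varepsilon_M:=\begin{cases}M^{-\vartheta(\gamma,\kappa)},&1<\kappa<\infty,\\ (\log M)^{-2},&\kappa=\infty.\end{cases}$$

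**Theorem 3.2.** *Let $\gamma>1$ and $\kappa\in(1,\infty]$. There are constants $c,C>0$, depending only on $\gamma$ and $\kappa$, such that the following hold for every fixed $M\ge2$.*

*(i) Let $N=\lceil\log_\gamma M\rceil$ and fix $B\ge N^2$. There is a polynomial $q$ of degree less than $N$, depending only on $\gamma,\kappa,M$, such that*
$$\limsup\ \sup_{\Theta_\kappa}R\Big(\frac1M\sum_{i=1}^M\widehat{\boldsymbol\beta}_q(D_i)\Big)\le C\varepsilon_M.$$
*The same bound holds after encoding each $\widehat{\boldsymbol\beta}_q(D_i)$ in $L$ bits, provided that $L/p\to\infty$.*

*(ii) Every sequence of one-round protocols with $L=o(p^2)$ satisfies*
$$\liminf\ \sup_{\Theta_\kappa}R(\widehat{\boldsymbol\beta})\ge c\,\varepsilon_M.$$

Part (ii) allows a machine to send $o(p/\log p)$ vectors at polynomial precision. These could be training checkpoints, covariance sketches or low-rank curvature estimates. None of them improves the worst-case rate obtained from the single vector $\widehat{\boldsymbol\beta}_q$.

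**Remark 3.3 (Both thresholds are sharp).** Let $\kappa<\infty$. If $\gamma<1$, averaging the local least squares solutions has limiting error $\gamma/((1-\gamma)M)$. If $\gamma>1$ and $M\ge2\gamma$, pooled least squares has limiting error $\gamma/(M-\gamma)$.

The pooled rate is achievable with $O(p^2\log M)$ bits. Each machine rounds $\mathbf X^\top\mathbf X/n$ and $\mathbf X^\top\mathbf y/n$ to nets of mesh $c/M$ in bounded balls of the operator and Euclidean norms. The server solves the averaged normal equations, which are well conditioned with high probability, and projects onto the unit ball. Thus neither $\gamma>1$ nor $L=o(p^2)$ can be dropped from Theorem 3.2(ii).

#### 3.1.1 Comparison with full-batch and with-replacement methods

A polynomial rate already holds without weights, for the end-of-epoch mean iterate studied in [LSR24]. The proof is in Appendix A.2.

**Proposition 3.4.** *Let $\kappa<\infty$, $M\ge2$, and $t=\log M/(2(\kappa^{-1}+\sqrt\gamma-1))$. Fix $B\ge\max(1,t^2)$ and use the step size $\alpha=t/B$. Then*
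$$\limsup\ \sup_{\Theta_\kappa}R\Big(\frac1M\sum_{i=1}^M\bar{\boldsymbol\beta}^{(B)}(D_i)\Big)\le C_\gamma\,M^{-1/(1+\kappa(\sqrt\gamma-1))}.$$

**Remark 3.5 (Sampling with replacement).** Suppose that each machine instead takes an even number $k$ of steps from zero with any fixed step size, using either the full batch or batches drawn with replacement. The bias is then $\mathbb E[(\mathbf I-\alpha\mathbf W)^k]\boldsymbol\beta_*$, where $\mathbf W=\mathbf X^\top\mathbf X/n$.

For $\Sigma=\mathbf I$, this expected matrix is a multiple of the identity. The multiple is at least $1-n/p$, because $\mathbf W$ has at least $p-n$ zero eigenvalues. Hence, when $\|\boldsymbol\beta_*\|=1$, the averaged model has error at least $(1-n/p)^2$ for every $M$.

### 3.2 Optimality among all one-round protocols

For $\kappa<\infty$, Lemma 3.1 bounds the error of the averaged model by a multiple of the objective in
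$$\mathcal E(M):=\inf_q\Big\{\max_{w\in[0,\ell]}r_q(w)^2+\frac{\|q\|_\gamma^2}M\Big\}, \tag{3.2}$$
where $q$ ranges over real polynomials. The next theorem shows that the same quantity limits every protocol.

**Theorem 3.6.** *Let $\gamma>1$, $1<\kappa<\infty$, and fix $M\ge1$. Every sequence of one-round protocols with $L=o(p^2)$ satisfies*
$$\liminf\ \sup_{\Theta_\kappa}\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_*\|^2\ge\tfrac14\,\mathcal E(M).$$

The proof, in Appendix B, uses a prior in which $\Sigma$ and $\boldsymbol\beta_*$ are built from finitely many hidden directions. The main difficulty is that a message may be any function of the data. We replace it by posterior samples of the hidden directions. Unlike the message, these samples respect rotational symmetry, which confines their score to a subspace of dimension $o(p)$.

Theorem 3.2 then follows from the next estimate, as shown in Appendix C.

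**Lemma 3.7.** *Let $\gamma>1$, $1<\kappa<\infty$ and $M\ge2$. Then*
$$\frac{\sqrt\gamma-1}{24(\sqrt\gamma+1)}\,M^{-\vartheta}\le\mathcal E(M)\le C_{\gamma,\kappa}\,M^{-\vartheta}.$$
*The upper bound is achieved by a polynomial of degree less than $\lceil\log_\gamma M\rceil$.*

### 3.3 Bias and variance for a single dataset

For a sequence of estimators based on one dataset, let
$$\mathsf{Bias}^2:=\limsup\ \sup_{\Theta_\kappa}\|\mathbb E\widehat{\boldsymbol\beta}-\boldsymbol\beta_*\|_\Sigma^2,\qquad \mathsf{Var}:=\limsup\ \sup_{\Theta_\kappa}\mathbb E\|\widehat{\boldsymbol\beta}-\mathbb E\widehat{\boldsymbol\beta}\|^2_\Sigma.$$

**Corollary 3.8.** *Let $\gamma>1$, $1<\kappa<\infty$ and $V\ge1$. The infimum of $\mathsf{Bias}^2$ over all sequences of estimators with $\mathsf{Var}\le V$ is of order $V^{-\vartheta/(1-\vartheta)}$, with constants depending only on $\gamma,\kappa$. Weighted mean iterates attain this order.*

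In particular, no estimator with bounded variance is asymptotically unbiased over $\Theta_\kappa$. Rescaling by $\gamma$ debiases the minimum-norm solution when $\Sigma=\mathbf I$, but no correction of bounded variance does so for all unknown $\Sigma$.

## 4 Conclusion

For overparameterized Gaussian least squares, one vector computed from the first epoch of random reshuffling is a rate-optimal summary for one-shot merging among all summaries of $o(p^2)$ bits. The guarantee concerns the mean over batch orders, and we do not claim it for a single order. Nor do we claim that this is the only optimal summary. It remains to treat non-Gaussian features, values of $M$ that grow with $p$, and a fixed number of rounds greater than one.

## Appendix A: Proofs for the mean iterates

### A.1 Proof of Lemma 3.1

Write $\operatorname{avg}$ for the average over ordered tuples of distinct batches. Any fixed set of positions in $\tau$ carries a uniform tuple of distinct batches. Unrolling (2.1) with $\alpha=1$ therefore gives
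$$\bar{\boldsymbol\beta}^{(j+1)}-\bar{\boldsymbol\beta}^{(j)}=\operatorname{avg}\,(\mathbf I-\mathbf W_{b_1})\cdots(\mathbf I-\mathbf W_{b_j})\mathbf u_{b_{j+1}}. \tag{A.1}$$
By independence, its expectation is $(\mathbf I-\Sigma)^j\Sigma\boldsymbol\beta_*$. This proves the formula for the bias.

**Orthogonal decomposition.** Take $\Sigma=\operatorname{diag}(\lambda_l)$ without loss of generality. Embed $\mathbb R^p$ in $\mathbb R^{p+1}$ by padding vectors and matrices with zeros. We can write $\mathbf x_i=\Sigma^{1/2}\mathbf z_i$ and $y_i=\mathbf z_i^\top\mathbf v$, where $\mathbf z_i\sim N(0,\mathbf I_{p+1})$ and $\mathbf v=\Sigma^{1/2}\boldsymbol\beta_*+\mathbf e_{p+1}$. Note that $\|\mathbf v\|^2\le2$.

The matrices $\Gamma_b:=\frac Bn\sum_{i\in\text{batch }b}\mathbf z_i\mathbf z_i^\top-\mathbf I$ are independent and centered, with
$$\mathbb E(\Gamma_b)_{ij}(\Gamma_b)_{kl}=\tfrac Bn(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}). \tag{A.2}$$
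Multiplying (A.1) by $\Sigma^{1/2}$ gives
$$\operatorname{avg}\,(\mathbf I-\Sigma-\Sigma\Gamma_{b_1})\cdots(\mathbf I-\Sigma-\Sigma\Gamma_{b_j})\,\Sigma(\mathbf I+\Gamma_{b_{j+1}})\mathbf v.$$
Expand the product and group the terms by their number $s$ of factors $\Gamma$. We obtain $\Sigma^{1/2}(\widehat{\boldsymbol\beta}_q-\mathbb E\widehat{\boldsymbol\beta}_q)=\sum_{s=1}^B\mathbf Y_s$, where
$$(\mathbf Y_s)_{l_0}=\operatorname{avg}\sum_{l_1,\dots,l_s}\big[c_s(l_0,\dots,l_s)+c_{s-1}(l_0,\dots,l_{s-1})\big](\Gamma_{b_1})_{l_0l_1}\cdots(\Gamma_{b_s})_{l_{s-1}l_s}v_{l_s},$$
$$c_k(l_0,\dots,l_k):=(-1)^k\sum_{j_0,\dots,j_k\ge0}q_{k+j_0+\dots+j_k}\prod_{i=0}^k\lambda_{l_i}(1-\lambda_{l_i})^{j_i}.$$
Since $\sum_j\lambda(1-\lambda)^j\le1$ for $\lambda\in[0,1]$, we have $|c_k|\le Q_k$. The bracket is thus at most $2Q_{s-1}$ in absolute value. Terms involving different sets of batches are orthogonal in $L^2$, and in particular so are the $\mathbf Y_s$.

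**Counting pairings.** Expand $\mathbb E\|\mathbf Y_s\|^2$ over two index paths $(l_0,\dots,l_s)$ and $(l_0',\dots,l_s')$ with $l_0'=l_0$. By (A.2), we must sum over the $2^ss!$ ways to match and orient their edges. Each matching partitions the indices into classes that are forced to be equal.

Every index occurs in two edge slots, except $l_s$ and $l_s'$, which occur in one each. These two therefore lie in the same class, which contributes $\|\mathbf v\|^2$. Every other class contributes $p+1$ and contains one of $l_0,\dots,l_{s-1}$. Hence there are at most $s$ other classes.

If there are exactly $s$, then $l_0,\dots,l_s$ lie in distinct classes. The second path starts at $l_0$ and uses the edges of this simple path, so the matching is the identity. Writing $(B)_s=B!/(B-s)!$, we conclude that, uniformly over $\Theta_\infty$,
$$\mathbb E\|\mathbf Y_s\|^2\le\frac{8Q_{s-1}^2}{(B)_s}\Big(\frac Bn\Big)^s\big[(p+1)^s+2^ss!\,(p+1)^{s-1}\big].$$
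Now (3.1) follows from
$$\log\frac{B^s}{(B)_s}\le-B\int_0^{s/B}\log(1-x)\,dx\le\frac{s^2}B.$$
For the last claim of the lemma, use $s^2\le B$ for $s\le N$, together with $Q_{s-1}^2\le\sum_{j\ge s-1}q_j^2$ and $\sum_{s\le j+1}\gamma^s\le\gamma^{j+2}/(\gamma-1)$. ∎

### A.2 Proof of Proposition 3.4

Here $\alpha\le1$. A step of size $\alpha$ is the convex combination, with weights $1-\alpha$ and $\alpha$, of the identity map and a step of size one. Expanding the composition of these affine maps shows that $\bar{\boldsymbol\beta}^{(B)}=\widehat{\boldsymbol\beta}_q$ with $q_j=\mathbb P(J>j)$, where $J\sim\operatorname{Bin}(B,\alpha)$. The squared bias is at most $(1-\alpha/\kappa)^{2B}\le e^{-2t/\kappa}$.

In (3.1) we have $Q_{s-1}=\mathbb P(J\ge s)$. For $s\le e^2\sqrt\gamma\,t$, the factor $e^{s^2/B}$ is bounded in terms of $\gamma$. These terms sum to at most
$$C_\gamma\Big(\sum_s\gamma^{s/2}\,\mathbb P(J\ge s)\Big)^2\le C_\gamma'\big(\mathbb E\gamma^{J/2}\big)^2\le C_\gamma'e^{2t(\sqrt\gamma-1)}.$$
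For larger $s$, the bounds $e^{s^2/B}\le e^s$ and $\mathbb P(J\ge s)\le(et/s)^s$ show that the $s$th term is at most $e^{-s}$.

Averaging $M$ independent copies divides the variance by $M$. The limiting error is therefore at most $e^{-2t/\kappa}+C''_\gamma e^{2t(\sqrt\gamma-1)}/M$. Substituting $t$ gives the claim. ∎

## Appendix B: Proof of Theorem 3.6

We use three standard facts. Here $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, in nats.

- **(F1)** [DS01] For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix all lie within $\sqrt k+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$.

- **(F2)** [BS10] For a standard Gaussian $\mathbf X_0\in\mathbb R^{n\times p}$, the spectral distribution of $\mathbf X_0^\top\mathbf X_0/p$ converges in probability to a law $\nu$ on $\{0\}\cup[x_-,x_+]$, where $x_\pm=(1\pm\gamma^{-1/2})^2<4$. This law satisfies $x\,d\nu=\frac1{2\pi}\sqrt{(x_+-x)(x-x_-)}\,dx$. For $t>0$, the integral $s=\int(x+t)^{-1}d\nu$ is the unique positive solution of $t=1/s-1/(\gamma(1+s))$.

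- **(F3)** [DCT91] If $\mathbf U\in\mathbb R^p$ has a positive $C^1$ density $f$ and finite second moment, then $h(\mathbf U)\ge\frac p2\log\big(2\pi ep/\mathbb E\|\nabla\log f(\mathbf U)\|^2\big)$. For any density, $h(\mathbf U)\le\frac p2\log(2\pi e\,\mathbb E\|\mathbf U\|^2/p)$.

### B.1 The dual problem

For a signed measure $\rho$ on $[0,\ell]$, let $\|\rho\|$ be its total variation norm and $\bar\rho$ its total mass. Set
$$\delta(\rho)^2:=\sum_{j\ge0}\gamma^{-j-1}\Big(\int(1-w)w^j\,d\rho\Big)^2.$$
Equip $C[0,\ell]\oplus\ell_2$ with the norm $(\|\cdot\|_\infty^2+\|\cdot\|_2^2)^{1/2}$. Then $\mathcal E(M)$ is the squared distance from $(1,0)$ to the subspace of pairs
$$\Big((1-w)q,\ \big(\gamma^{(j+1)/2}q_j/\sqrt M\big)_j\Big).$$
We may assume that this distance is positive. By Hahn–Banach, there is a functional $(\rho,\mathbf z)$ of norm one that annihilates the subspace and has $\bar\rho=\sqrt{\mathcal E(M)}$. Testing it on $q=w^j$ gives $\|\mathbf z\|^2=M\delta(\rho)^2$. Thus
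$$\mathcal E(M)=\frac{\bar\rho^{\,2}}{\|\rho\|^2+M\delta(\rho)^2}.$$

Pushing $\rho$ onto a fine grid in $(0,\ell)$ preserves $\bar\rho$ and does not increase $\|\rho\|$. By dominated convergence, it changes $\delta(\rho)$ by an arbitrarily small amount. The ratio above is also invariant under scaling $\rho$.

It therefore suffices to fix $\rho=\sum_{l=1}^m\rho_l\delta_{w_l}$ with $w_l\in(0,\ell)$, $\|\rho\|=1/4$ and $\bar\rho\ne0$, and to prove
$$\liminf\ \sup_{\Theta_\kappa}\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_*\|^2\ge\frac{\bar\rho^{\,2}}{1/4+2M\delta^2},\qquad\delta:=\delta(\rho). \tag{B.1}$$
Indeed, this denominator is at most $4(\|\rho\|^2+M\delta^2)$. In the rest of this appendix, constants and error terms may depend on $\rho$, $\gamma$ and $M$.

### B.2 A conjugate prior

Define
$$s_l=\frac{w_l}{1-w_l},\qquad t_l=(1-w_l)\Big(\frac1{w_l}-\frac1\gamma\Big)>0,\qquad b_l=\sqrt{|\rho_l|/s_l},\qquad a_l=\operatorname{sign}(\rho_l)\,b_l.$$
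Let $\mathbf S=\operatorname{diag}(s_l)$ and $\mathbf d=\mathbf S\mathbf a$. Then
$$\int\frac{d\nu}{x+t_l}=s_l,\qquad\mathbf a^\top\mathbf S\mathbf a=\mathbf b^\top\mathbf S\mathbf b=\tfrac14,\qquad\mathbf d^\top\mathbf b=\bar\rho,$$
where the first identity follows from (F2).

Draw $\mathbf G=[\mathbf g_1,\dots,\mathbf g_m]\in\mathbb R^{p\times m}$ from the density
$$\pi(\mathbf G)\propto\det(\mathbf I+\mathbf G\mathbf G^\top)^{-n/2}\exp\Big(-\frac p2\sum_lt_l\|\mathbf g_l\|^2\Big),$$
and set
$$\Sigma=(\mathbf I+\mathbf G\mathbf G^\top)^{-1},\qquad\boldsymbol\beta_*=\mathbf G\mathbf b.$$
The determinant cancels the one in the likelihood $f(D\mid\mathbf G)$ of a single dataset. The joint density of $(\mathbf G,D)$ is therefore proportional to
$$\exp\Big(-\tfrac12\|\mathbf X\|_F^2-\tfrac12\|\mathbf X\mathbf G\|_F^2-\tfrac p2\sum_lt_l\|\mathbf g_l\|^2-\tfrac12\|\mathbf y-\mathbf X\mathbf G\mathbf b\|^2\Big).$$

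Put $\mathbf H=\mathbf X^\top\mathbf X/p$. Given $\mathbf X$, the columns $\mathbf g_l$ are independent with laws $N(0,p^{-1}(\mathbf H+t_l\mathbf I)^{-1})$. Given $D$, the matrix $\mathbf G$ is Gaussian with some mean $\boldsymbol\mu=\boldsymbol\mu(D)\in\mathbb R^{p\times m}$ and with precision
$$\Lambda=p\big[(\mathbf I+\mathbf b\mathbf b^\top)\otimes\mathbf H+\operatorname{diag}(t_l)\otimes\mathbf I\big],\qquad cp\,\mathbf I\preceq\Lambda\preceq Cp(1+\|\mathbf H\|)\mathbf I. \tag{B.2}$$

**Lemma B.1.** *The norms $\|\mathbf G\|$ and $\|\mathbf H\|$ have bounded moments of every order, and $\mathbb P(\|\mathbf H\|\le4)\to1$. In probability, $\mathbf G^\top\mathbf G\to\mathbf S$ and $\boldsymbol\mu^\top\boldsymbol\mu\to\mathbf S'$, where $\mathbf S'$ is deterministic and*
$$\mathbf S'\preceq\tfrac12\mathbf S,\qquad\mathbf a^\top\mathbf S'\mathbf a\le\delta^2.$$

*Proof.* Write $\mathbf X=\mathbf X_0\Sigma^{1/2}$ with $\mathbf X_0$ standard Gaussian. Since $\Sigma\preceq\mathbf I$, the claims about $\|\mathbf H\|$ follow from (F1). Since $\mathbf I-\Sigma^{1/2}$ has rank at most $m$, the spectral distribution of $\mathbf H$ tends to $\nu$.

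Given $\mathbf X$, both $\mathbf G$ and $\boldsymbol\mu$ are centered Gaussian with covariance at most $C\mathbf I/p$. This bounds the moments of $\|\mathbf G\|$. It also shows that the entries of both Gram matrices have conditional variance $O(1/p)$. Since $p^{-1}\operatorname{Tr}(\mathbf H+t_l\mathbf I)^{-1}\to s_l$, we get $\mathbf G^\top\mathbf G\to\mathbf S$.

For $\mathbf c\in\mathbb R^m$, let $F_{\mathbf c}(x)=\sum_lc_lb_l/(x+t_l)$. Given $\mathbf X$,
$$\operatorname{Cov}(\mathbf G\mathbf c,\mathbf y)=p^{-1}F_{\mathbf c}(\mathbf H)\mathbf X^\top,\qquad\operatorname{Cov}(\mathbf y)=\mathbf I+p^{-1}\mathbf XF_{\mathbf b}(\mathbf H)\mathbf X^\top.$$
Hence $\operatorname{Cov}(\boldsymbol\mu\mathbf c\mid\mathbf X)=p^{-1}\mathbf HF_{\mathbf c}(\mathbf H)^2(\mathbf I+\mathbf HF_{\mathbf b}(\mathbf H))^{-1}$. So $\boldsymbol\mu^\top\boldsymbol\mu\to\mathbf S'$, with
$$\mathbf c^\top\mathbf S'\mathbf c=\int\frac{xF_{\mathbf c}(x)^2}{1+xF_{\mathbf b}(x)}\,d\nu.$$
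On $[0,4]$ we have $x/(x+t_l)\le4/(4+t_l)\le4s_l$, so $0\le xF_{\mathbf b}(x)\le1$. By Cauchy–Schwarz, $F_{\mathbf c}^2\le F_{\mathbf b}\sum_lc_l^2/(x+t_l)$. Together these give $\mathbf S'\preceq\mathbf S/2$.

Finally, substitute $x=1+\gamma^{-1}-2\gamma^{-1/2}u$. The measure $\gamma x\,d\nu$ becomes the semicircle law on $[-1,1]$, for which the Chebyshev polynomials $U_j$ of the second kind are orthonormal. Their generating function gives
$$F_{\mathbf a}(x)=\sum_l\frac{\rho_l(1-w_l)}{1-2uw_l/\sqrt\gamma+w_l^2/\gamma}=\sum_{j\ge0}U_j(u)\,\gamma^{-j/2}\int(1-w)w^j\,d\rho.$$
Therefore $\mathbf a^\top\mathbf S'\mathbf a\le\int xF_{\mathbf a}^2\,d\nu=\delta^2$. ∎

By the lemma, the eigenvalues of $\Sigma$ other than $1$ tend to $1-w_l>1/\kappa$, and $\|\boldsymbol\beta_*\|^2\to1/4$. So the prior gives $\Theta_\kappa$ probability tending to one.

We may project $\widehat{\boldsymbol\beta}$ onto the unit ball, which does not increase its Euclidean error on $\Theta_\kappa$. Parameters outside $\Theta_\kappa$ then contribute $o(1)$ to the Bayes risk, by the moment bounds. It thus suffices to prove (B.1) for the Bayes risk. Conditioning on the shared randomness, we may also take the protocol to be deterministic.

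### B.3 Replacing messages by posterior samples

For each machine $i$, draw $\mathbf G_i^1,\mathbf G_i^2,\dots$ independently from the posterior of $\mathbf G$ given $D_i$ alone, using fresh randomness. These samples appear only in the analysis.

**Lemma B.2.** *There are deterministic integers $k_i=o(p)$ such that, with $\mathcal G_i=(\mathbf G_i^1,\dots,\mathbf G_i^{k_i})$, $\mathcal G=(\mathcal G_1,\dots,\mathcal G_M)$ and $T=(T_1,\dots,T_M)$,*
$$I(\mathbf G;T\mid\mathcal G)\le M\sqrt L=o(p).$$

*Proof.* Assume $L\ge1$ and let $k_*=\lceil\sqrt L\rceil$. By the chain rule,
$$\sum_{k=0}^{k_*-1}I(\mathbf G_i^{k+1};T_i\mid\mathbf G_i^1,\dots,\mathbf G_i^k)\le H(T_i)\le L.$$
Choose $k_i<k_*$ whose term is at most $\sqrt L$. Given $D_i$, the matrices $\mathbf G,\mathbf G_i^1,\mathbf G_i^2,\dots$ are i.i.d., and $T_i$ is a function of $D_i$. The chosen term therefore equals $I(\mathbf G;T_i\mid\mathcal G_i)$.

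The pairs $(T_i,\mathcal G_i)$ are independent given $\mathbf G$. Hence
$$I(\mathbf G;T\mid\mathcal G)=H(T\mid\mathcal G)-\sum_iH(T_i\mid\mathbf G,\mathcal G_i)\le\sum_iI(\mathbf G;T_i\mid\mathcal G_i)\le M\sqrt L.\qquad∎$$

### B.4 The Fisher information of posterior samples

We perturb $\mathbf G$ to $\mathbf G+\mathbf h\mathbf d^\top$ with $\mathbf h\in\mathbb R^p$. The corresponding normalized scores of the prior and of one dataset are
$$\boldsymbol\zeta:=p^{-1}\big(\nabla_{\mathbf G}\log\pi\big)\mathbf d=-\mathbf G\Big[\tfrac np(\mathbf I+\mathbf G^\top\mathbf G)^{-1}+\operatorname{diag}(t_l)\Big]\mathbf d,$$
$$\boldsymbol\xi:=p^{-1}\big(\nabla_{\mathbf G}\log f(D\mid\mathbf G)\big)\mathbf d=\frac1p\sum_{j=1}^n\big[(\Sigma-\mathbf x_j\mathbf x_j^\top)\mathbf G\mathbf d+\bar\rho\,\eta_j\mathbf x_j\big].$$
Their norms have bounded moments of every order. Since $t_l+1/(\gamma(1+s_l))=1/s_l$, Lemma B.1 gives
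$$\|\boldsymbol\zeta+\mathbf G\mathbf a\|=o_{\mathbb P}(1),\qquad\mathbb E\|\boldsymbol\zeta\|^2\to\tfrac14. \tag{B.3}$$

**Lemma B.3.** *Let $\mathbf G^1,\dots,\mathbf G^k$ be posterior samples from one dataset, with $k=o(p)$. Then*
$$\mathbb E\big\|\mathbb E[\boldsymbol\xi\mid\mathbf G,\mathbf G^1,\dots,\mathbf G^k]\big\|^2\le2\delta^2+o(1).$$

*Proof.* If $k=0$, the conditional expectation vanishes, so assume $k\ge1$.

**Step 1: Symmetry.** For orthogonal $\mathbf O$, the joint density is invariant under $(\mathbf G,\mathbf G^j,\mathbf X)\mapsto(\mathbf O\mathbf G,\mathbf O\mathbf G^j,\mathbf X\mathbf O^\top)$. This map sends $\boldsymbol\xi$ to $\mathbf O\boldsymbol\xi$. The conditional expectation is thus fixed by every $\mathbf O$ that fixes the columns of $\mathbf G,\mathbf G^1,\dots,\mathbf G^k$. Hence it lies in the span of these columns.

Let $\Xi=[\mathbf G^1-\boldsymbol\mu,\dots,\mathbf G^k-\boldsymbol\mu]$. The span above is contained in
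$$\mathcal V:=\operatorname{Range}(\mathbf G)+\operatorname{Range}(\boldsymbol\mu)+\operatorname{Range}(\Xi).$$
The projection onto the smaller span can be moved inside the conditional expectation. By Jensen's inequality, the left side in the lemma is then at most $\mathbb E\|\mathbf P_{\mathcal V}\boldsymbol\xi\|^2$. By uniform integrability, it suffices to show that
$$\|\mathbf P_{\mathcal V}\boldsymbol\xi\|\le\sqrt2\,\delta+o_{\mathbb P}(1). \tag{B.4}$$
Write $\mathbf P_{\mathbf G}$ and $\mathbf P_{\boldsymbol\mu}$ for the projections onto the first two ranges.

**Step 2: The range of $\mathbf G$.** Given $\mathbf G$, the summands of $\boldsymbol\xi$ are independent and centered. Each has variance at most $C(1+\|\mathbf G\|^2)$ in every unit direction. Since $\mathbf P_{\mathbf G}$ has rank at most $m$,
$$\mathbb E\|\mathbf P_{\mathbf G}\boldsymbol\xi\|^2=O(n/p^2)=o(1).$$

**Step 3: The range of $\boldsymbol\mu$.** The vector $\boldsymbol\chi:=\boldsymbol\xi+\boldsymbol\zeta$ is the normalized score of the Gaussian posterior. Given $D$, it is centered with covariance
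$$p^{-2}(\mathbf d^\top\otimes\mathbf I)\Lambda(\mathbf d\otimes\mathbf I)\preceq C(1+\|\mathbf H\|)\mathbf I/p.$$
Likewise, $\mathbf G-\boldsymbol\mu$ is centered given $D$, with covariance at most $C\mathbf I/p$. The projection $\mathbf P_{\boldsymbol\mu}$ is a function of $D$ and has rank at most $m$. Hence $\|\mathbf P_{\boldsymbol\mu}\boldsymbol\chi\|$ and $\|\mathbf P_{\boldsymbol\mu}\mathbf G-\boldsymbol\mu\|$ are $o_{\mathbb P}(1)$. By (B.3) and Lemma B.1,
$$\|\mathbf P_{\boldsymbol\mu}\boldsymbol\xi\|=\|\boldsymbol\mu\mathbf a\|+o_{\mathbb P}(1)\le\delta+o_{\mathbb P}(1).$$
Since $\mathbf S'\preceq\mathbf S/2$ and $\mathbf S\succ0$, we also have
$$\|\mathbf P_{\boldsymbol\mu}\mathbf P_{\mathbf G}\|\le2^{-1/2}+o_{\mathbb P}(1). \tag{B.5}$$

**Step 4: The range of $\Xi$.** Condition on $(\mathbf G,D)$ with $\|\mathbf H\|\le4$. By (B.2), the $p\times km$ matrix $\Xi$ is centered Gaussian with covariance between $c\mathbf I/p$ and $C\mathbf I/p$. It therefore has the law of $\Xi'+\sqrt{c/p}\,\mathbf N$, where $\mathbf N$ is standard Gaussian and independent of $\Xi'$.

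Project onto a subspace of dimension $p-km$ orthogonal to the columns of $\Xi'$, and apply (F1). Since $km=o(p)$, this gives $\sigma_{\min}(\Xi)\ge\sqrt c/2$ with probability tending to one.

Let $\mathbf P_0$ project onto the span of $\boldsymbol\xi$ and the columns of $\mathbf G$ and $\boldsymbol\mu$. It is fixed under our conditioning and has rank at most $2m+1$. The conditional mean of $\|\mathbf P_0\Xi\|_F^2$ is thus $O(k/p)=o(1)$. Consequently,
$$\sup\{\|\mathbf P_0\mathbf z\|:\mathbf z\in\operatorname{Range}(\Xi),\ \|\mathbf z\|=1\}=o_{\mathbb P}(1). \tag{B.6}$$

**Step 5: Combining the three ranges.** Write a unit vector of $\mathcal V$ as $\mathbf z=\mathbf z_1+\mathbf z_2+\mathbf z_3$, with the summands in the ranges of $\mathbf G$, $\boldsymbol\mu$ and $\Xi$ respectively. The following bounds are uniform in $\mathbf z$.

By (B.6), both $\|\mathbf z_1+\mathbf z_2\|$ and $\|\mathbf z_3\|$ are at most $1+o_{\mathbb P}(1)$, and $\langle\boldsymbol\xi,\mathbf z_3\rangle=o_{\mathbb P}(1)$. By (B.5), both $\|\mathbf z_1\|$ and $\|\mathbf z_2\|$ are at most $\sqrt2+o_{\mathbb P}(1)$. Steps 2 and 3 now give $\langle\boldsymbol\xi,\mathbf z\rangle\le\sqrt2\,\delta+o_{\mathbb P}(1)$, which is (B.4). ∎

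### B.5 From information to risk

The likelihood of the posterior samples of machine $i$ is
$$f(\mathcal G_i\mid\mathbf G)=\int f(\mathcal G_i\mid D_i)\,f(D_i\mid\mathbf G)\,dD_i.$$
By (B.2), the first factor grows at most polynomially in $D_i$. The second is a nondegenerate Gaussian density that depends smoothly on $\mathbf G$. We may therefore differentiate under the integral, and the normalized score of $\mathcal G_i$ is $\boldsymbol\psi_i:=\mathbb E[\boldsymbol\xi_i\mid\mathbf G,\mathcal G_i]$.

Given $\mathbf G$, the $\boldsymbol\psi_i$ are independent and centered. By (B.3) and Lemma B.3,
$$\mathcal J:=\mathbb E\Big\|\boldsymbol\zeta+\sum_i\boldsymbol\psi_i\Big\|^2\le\tfrac14+2M\delta^2+o(1).$$

Since $\mathbf d^\top\mathbf b=\bar\rho\neq0$, we can make the linear change of variables
$$\mathbf G=\boldsymbol\beta_*\mathbf d^\top/\bar\rho+\mathbf G_0,\qquad\mathbf G_0\mathbf b=0.$$
The conditional density of $\boldsymbol\beta_*$ given $(\mathbf G_0,\mathcal G)$ is positive and smooth, with score $(p/\bar\rho)(\boldsymbol\zeta+\sum_i\boldsymbol\psi_i)$. By (F3) and Jensen's inequality,
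$$h(\boldsymbol\beta_*\mid\mathbf G_0,\mathcal G)\ge\frac p2\log\frac{2\pi e\,\bar\rho^{\,2}}{p\,\mathcal J}.$$
Conditioning further on $T$ lowers this entropy by
$$I(\boldsymbol\beta_*;T\mid\mathbf G_0,\mathcal G)\le I(\mathbf G;T\mid\mathcal G)\le M\sqrt L,$$
using Lemma B.2. On the other hand, $\widehat{\boldsymbol\beta}$ is a function of $T$, so (F3) gives
$$h(\boldsymbol\beta_*\mid\mathbf G_0,\mathcal G,T)\le h(\boldsymbol\beta_*-\widehat{\boldsymbol\beta})\le\frac p2\log\frac{2\pi e\,\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_*\|^2}p.$$
Combining the last three displays,
$$\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_*\|^2\ge e^{-2M\sqrt L/p}\,\frac{\bar\rho^{\,2}}{\mathcal J}.$$
Since $\sqrt L=o(p)$, this proves (B.1) and hence Theorem 3.6. ∎

## Appendix C: Evaluation of the rates

### C.1 Proof of Lemma 3.7

**Lower bound.** Let $q$ have objective value $\epsilon^2$ in (3.2). Write $\|\cdot\|_\circ$ for the root mean square on the circle $|w|=\sqrt\gamma$. By Parseval's identity, $\|q\|_\circ\le\epsilon\sqrt{M/\gamma}$. Also, $1=r_q(0)+q_0\le2\epsilon\sqrt M$. Therefore
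$$\|r_q\|_\circ\le1+(1+\sqrt\gamma)\|q\|_\circ\le4\epsilon\sqrt M.$$
On the circle, the harmonic measure of $\mathcal D$ seen from $1$ has mass $\vartheta$. It is dominated by the harmonic measure of the full disc, whose density relative to the uniform law is at most $P:=(\sqrt\gamma+1)/(\sqrt\gamma-1)$. Subharmonicity of $\log|r_q|^2$ and Jensen's inequality give
$$0=\log|r_q(1)|^2\le(1-\vartheta)\log\epsilon^2+\vartheta\log\big(16PM\epsilon^2/\vartheta\big).$$
Since $\vartheta^{-\vartheta}\le e^{1/e}<3/2$, we obtain $\epsilon^2\ge M^{-\vartheta}/(24P)$.

**Upper bound.** The doubly connected domain $\mathcal D$ has a conformal map $\varphi$ onto an annulus $\{1<|z|<K\}$, with the slit corresponding to the inner circle. This map is unique up to rotation. Normalize it by $\varphi(1)>0$, so that $\varphi(\bar w)=\overline{\varphi(w)}$. The harmonic measure of the outer circle is $\log|\varphi|/\log K$, and hence $\varphi(1)=K^\vartheta$.

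Set
$$r:=\frac{\varphi^k+\varphi^{-k}}{K^{k\vartheta}+K^{-k\vartheta}},\qquad k=\Big\lfloor\frac{\log M}{2\log K}\Big\rfloor.$$
The imaginary part of $r$ tends to zero at the slit. By Schwarz reflection, $r$ extends analytically across the open slit. The endpoints are removable singularities because $r$ is bounded. The extension has real Taylor coefficients, and
$$r(1)=1,\qquad|r|\le2KM^{-\vartheta/2}\ \text{ on }[0,\ell],\qquad|r|\le2M^{(1-\vartheta)/2}\ \text{ on the disc}.$$
The function $q=(1-r)/(1-w)$ is analytic in the disc, and Parseval's identity gives $\|q\|_\gamma^2\le CM^{1-\vartheta}$. For $N=\lceil\log_\gamma M\rceil$, Cauchy–Schwarz gives
$$\sum_{j\ge N}|q_j|\le C\|q\|_\gamma\,\gamma^{-N/2}\le C'M^{-\vartheta/2}.$$
Truncating $q$ to degree less than $N$ thus yields objective value $O(M^{-\vartheta})$. ∎

**An explicit formula for $\vartheta$.** Let $t_0=\frac1{\kappa-1}-\frac1{\gamma\kappa}$. The map $w\mapsto(1-w)(\gamma^{-1}-w^{-1})$ sends $\mathcal D$ conformally onto $\mathbb C\setminus((-\infty,-t_0]\cup[x_-,x_+])$. It sends $1$ to $0$ and the circle to $[x_-,x_+]$.

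Put $\Delta(x)=(x+t_0)(x_--x)(x_+-x)$. The real part of $\int_{-t_0}^x\Delta^{-1/2}$ is bounded and harmonic in the image domain, and it is constant on each cut. Therefore
$$\vartheta(\gamma,\kappa)=\int_{-t_0}^0\frac{dx}{\sqrt{\Delta(x)}}\Bigg/\int_{-t_0}^{x_-}\frac{dx}{\sqrt{\Delta(x)}}. \tag{C.1}$$

### C.2 Proof of Theorem 3.2

**Finite $\kappa$.** The error of an average of $M$ independent copies is the squared bias plus $1/M$ times the variance. Part (i) therefore follows from Lemmas 3.1 and 3.7. Part (ii) follows from Theorem 3.6, Lemma 3.7 and $\|\cdot\|_\Sigma^2\ge\|\cdot\|^2/\kappa$.

**Upper bound for $\kappa=\infty$.** With $z=1-w$, let
$$r(w)=\frac{\sin\big((2k+1)\arcsin\sqrt z\big)}{(2k+1)\sqrt z}.$$
This is a polynomial of degree $k$ with $r(1)=1$. On $[0,1]$ it satisfies $|r|\le1$ and $zr^2\le(2k+1)^{-2}$.

Let $g_\ell$ be the Green function of $\mathbb C\setminus[0,\ell]$ with pole at infinity. The Bernstein–Walsh inequality $|r|\le e^{kg_1}$ [Ran95] shows that $q=(1-r)/(1-w)$ satisfies $\|q\|_\gamma^2\le C_\gamma^{k+1}$.

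Take $k=\lfloor c_\gamma\log M\rfloor$, with $c_\gamma>0$ small enough that $k\le N$ and $C_\gamma^k\le\sqrt M$. By Lemma 3.1, the limiting error is at most $(2k+1)^{-2}+CM^{-1/2}$, which is $O((\log M)^{-2})$.

**Lower bound for $\kappa=\infty$.** For $\kappa'\ge4$ and $\ell'=1-1/\kappa'$, the maximum principle and $g_{\ell'}\ge g_1$ give
$$\vartheta(\gamma,\kappa')\le\frac{g_{\ell'}(1)}{\min_{|w|=\sqrt\gamma}g_1(w)}=C_\gamma\log\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}\le\frac{4C_\gamma}{\sqrt{\kappa'}}.$$
Choose $\kappa'=4+\log^2M$, so that $M^{-\vartheta(\gamma,\kappa')}\ge e^{-4C_\gamma}$. We have $\Theta_{\kappa'}\subset\Theta_\infty$, and the lower constant in Lemma 3.7 does not depend on $\kappa'$. Theorem 3.6 therefore gives a limiting error of at least $c/\kappa'\ge c'(\log M)^{-2}$.

**Encoding.** By (A.1) and (F1), $\mathbb E\|\widehat{\boldsymbol\beta}_q\|^4$ is bounded uniformly in $n$ and over $\Theta_\infty$. The Euclidean ball of radius $A\ge1$ has a $1/A$-net with at most $(3A^2)^p$ points. If $L/p\to\infty$, we can encode such a net with $A\to\infty$. Sending the nearest net point then changes each vector by $o(1)$ in $L^2$. ∎

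### C.3 Proof of Corollary 3.8

For the upper bound, Lemmas 3.1 and 3.7 give weighted mean iterates with $\mathsf{Bias}^2\le CM^{-\vartheta}$ and $\mathsf{Var}\le CM^{1-\vartheta}$. Take the largest $M\ge2$ with $CM^{1-\vartheta}\le V$. If there is no such $M$, then $V$ is bounded by a constant and $q=0$ suffices.

For the lower bound, suppose that $\mathsf{Var}\le V$. We may assume $\mathsf{Bias}^2\le1$, so that $\mathbb E\|\widehat{\boldsymbol\beta}\|_\Sigma^2\le V+4+o(1)$ uniformly over $\Theta_\kappa$.

Replace $\widehat{\boldsymbol\beta}$ by zero when its norm exceeds $p$, and round the result to accuracy $1/p$. This uses $O(p\log p)$ bits. It changes the mean by at most $(\mathbb E\|\widehat{\boldsymbol\beta}\|^2+1)/p=o(1)$ and leaves the variance at most $V+4+o(1)$.

Averaging $M$ copies of the rounded estimator is a one-round protocol. Theorem 3.2(ii) therefore gives
$$\mathsf{Bias}^2+\frac{V+4}M\ge cM^{-\vartheta}\qquad\text{for every }M\ge2.$$
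Take the smallest $M\ge2$ with $M^{1-\vartheta}\ge2(V+4)/c$. Then $\mathsf{Bias}^2\ge\frac c2M^{-\vartheta}\ge c'V^{-\vartheta/(1-\vartheta)}$. ∎
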